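\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\tM}{\widetilde M}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Federated Sparse Orthogonal Nonnegative Matrix Factorization:\\
Stationarity in Polylogarithmically Many Rounds}
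\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how many communication rounds federated sparse orthogonal nonnegative matrix factorization (ONMF) requires. Published guarantees for this problem are sublinear. We give a deterministic algorithm that needs only $O(\log(1/\eps)\log\min\{n,1/\eps\})$ rounds, where $n$ is the number of samples and the accuracy $\eps$ is relative to the norm of the data. For any nonnegative data and any prescribed assignment of features to components, the output is $\eps$-stationary for the full problem and $\eps$-optimal among all factorizations with that assignment. For rank one it is globally $\eps$-optimal. No message is larger than the shared factor, and the number of rounds does not depend on the number of clients, their heterogeneity, or any spectral gap. The clients upload spectral sparsifiers of graphs formed from their data, and the server solves semidefinite programs. Three lower bounds complement the result. Drift-corrected alternating minimization needs $\Omega(\eps^{-1/3})$ rounds for the same objective accuracy from a worst-case starting point, however many local updates it makes. Moreover, no protocol with messages of this size and logarithmic precision can guarantee global $\eps$-optimality in polylogarithmically many rounds, either for signed data at rank one or for nonnegative data at rank two.
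\end{abstract}

\section{Introduction}\label{sec1}

Orthogonal nonnegative matrix factorization (ONMF) approximates a matrix $X\in\R_+^{d\times n}$ by a product $UV$ of nonnegative factors with $U^\top U=I$. The columns of such a matrix $U$ have disjoint supports. A factorization therefore divides the rows of $X$ into groups and fits one component to each group, which explains its use in clustering \cite{ding,pompili}.

\subsection{Federated Setting}

Zhu et al.~\cite{zhu} recently introduced a federated version with a joint sparsity penalty. Client $p=1,\dots,m$ holds a matrix $X_p\in\R_+^{d_p\times n}$, whose rows are its own features of $n$ common samples. The clients have separate bases and share the matrix $V\in\R^{r\times n}$. The model is
\begin{equation}\label{model}
\begin{aligned}
\min_{\{U_p\},V}&\quad F(\{U_p\},V)=\frac1m\sum_{p=1}^m\|X_p-U_pV\|_F^2+\mu\|V\|_{2,1}\\
\text{s.t.}&\quad U_p\in\mathcal O_p=\{U\in\R^{d_p\times r}:U\ge0,\ U^\top U=I\},\quad V\ge0,
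\end{aligned}
\end{equation}
where $\mu\ge0$, $r<n$, and $r\le d_p$ for all $p$. In one communication round, the server broadcasts a message and every client replies. In methods based on model averaging \cite{mcmahan}, each message consists of $rn$ numbers.

The algorithm of \cite{zhu} performs $\tau$ drift-corrected alternating updates per round. Assuming that every basis subproblem is solved globally, its averaged stationarity residual after $T$ rounds is bounded by $O(1/(T\tilde\eta))+O(\tilde\eta)$, where $\tilde\eta$ is the effective step size. The resulting number of rounds is polynomial in the inverse accuracy, and the influence of $\tau$ is left as an open question.

\subsection{Overview of Related Works}

For centralized problems with nonnegative orthogonality constraints, Jiang et al.~\cite{jiang} developed an exact penalty method. Wang et al.~\cite{wlc} gave a feasible method that reaches an $\eps$-approximate stationary point in $O(\eps^{-2})$ iterations. Approximation algorithms for choosing the groups were given by Asteris et al.~\cite{asteris} and by Charikar and Hu~\cite{charikar}. Pompili et al.~\cite{pompili} used the fact that, once the groups are fixed, each ONMF component is a leading singular vector of a nonnegative matrix.

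In federated optimization, client drift is commonly reduced by control variates \cite{scaffold}, and this approach has been extended to nonsmooth regularizers \cite{zhj,hpj}. For federated matrix factorization, the stationarity bounds of Wang and Chang~\cite{wangchang} are sublinear, like that of \cite{zhu}. Faster methods typically rely on similarity between the clients, which allows one client's data to precondition the global problem \cite{dane,gss}. Arjevani and Shamir~\cite{arjevani} showed that, without similarity, a broad class of methods for convex problems cannot save rounds through additional local computation.

Our tools come from algorithms for nonnegative matrices. Every weighted graph has a spectral sparsifier with linearly many edges \cite{bss}, and Chen et al.~\cite{cswz} used sparsifiers to reduce the communication of distributed graph clustering. Daitch and Spielman~\cite{daitch} solved symmetric M-matrix systems by scaling them to diagonally dominant form. Closest to our work, Ahmadinejad et al.~\cite{ajss} computed the Perron vector of a single matrix in nearly linear time, by alternately decreasing a shift and recomputing such a scaling. We adopt this alternation.

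However, Problem~\eqref{model} normalizes each $U_p$ separately. Even for fixed groups, a component is then a maximizer of $\sum_p\|X_p\bv\|_2$ over the unit sphere, with each $X_p$ restricted to the group. This is a nonlinear eigenvalue problem involving $m$ unknown client weights. For the related problem of computing operator norms of nonnegative matrices, the iteration bounds in \cite{bv,ov} are polynomial in $1/\eps$ or in the ratio between the entries. This leads to the question addressed here. Can heterogeneous clients reach high accuracy in very few rounds, without larger messages and without any assumption on conditioning?

\subsection{Our Contributions}

We answer this question affirmatively for nonnegative data. In the following statements, $\eps$ is measured relative to the norm of the data.
\begin{enumerate}
\item[(i)] \textbf{(Polylogarithmic round complexity)}
For any prescribed grouping of the features, our algorithm returns an $\eps$-stationary point of \eqref{model} that is $\eps$-optimal for that grouping. It uses
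\[
O\big(\log(1/\eps)\,\log\min\{n,1/\eps\}\big)
\]
rounds with $rn$ numbers per message, and the implied constant is absolute (Theorem~\ref{thm:main}). There is no error floor, and no nonconvex subproblem has to be solved. For $r=1$ the output is globally $\eps$-optimal. The price is heavier computation, since the server solves semidefinite programs.

\item[(ii)] \textbf{(Message length and precision)}
For any $\gamma\in(0,1]$, messages of $rn\lceil\eps^{-\gamma}\rceil$ numbers give the same guarantees in $O(\gamma^{-2})$ rounds. For normalized data, the objective guarantee can also be met with $O(rn\log^3(mn/\eps))$ bits per client in total (Theorem~\ref{thm:bits}).

\item[(iii)] \textbf{(Lower bounds)}
From a suitable starting point, the algorithm of \cite{zhu} needs $\Omega(\eps^{-1/3})$ rounds to be $\eps$-optimal at rank one, for every $\tau$ (Theorem~\ref{thm:local}). The two restrictions in our objective guarantee cannot be removed (Theorem~\ref{thm:lower}). With signed data, every protocol needs $\Omega(n^2)$ bits at rank one for $\eps=1/(8n^2)$. If the groups must also be optimized, every protocol needs $\Omega(\eps^{-1/4})$ bits, already for $r=2$ and $n=3$.
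\end{enumerate}

The main new step is a way to optimize all $m$ client weights at once. A single set of sparsifiers remains accurate while the weights move through a large region. The server can therefore reduce a duality gap by a constant factor before it needs to contact the clients again.

\subsection{Organization}

Section~\ref{sec2} reduces the problem to one component and recalls the tools we need. Section~\ref{sec3} presents and analyzes the algorithm. Section~\ref{sec4} proves the lower bounds, and Section~\ref{sec5} lists open questions.

\section{Notations and Preliminaries}\label{sec2}

\subsection{Notations}

Vectors are written in boldface, $\be$ is the all-ones vector, and $\be_i$ is the $i$th coordinate vector. The relations $\ge$ and $>$, absolute values, and quotients of vectors are entrywise, while $\succeq$ is the semidefinite order. We write $[t]_+=\max\{t,0\}$ and $\|\bx\|_A=(\bx^\top A\bx)^{1/2}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|V\|_{2,1}=\sum_j\|V_{j\cdot}\|$ sums the norms of the rows. The optimal value of \eqref{model} is $F^\star$. The size of the data is measured by
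\[
F_0=\frac1m\sum_{p=1}^m\|X_p\|_F^2,\qquad \Gamma=\max_p\|X_p\|.
\]
Thus $F_0$ is the objective value at $V=0$.

\subsection{Preliminaries}

Let $f_p(U_p,V)=\|X_p-U_pV\|_F^2$. The stationarity residual of a feasible point is
\begin{equation}\label{residual}
R(\{U_p\},V)=\dist^2\big(0,\partial_VF(\{U_p\},V)\big)+\frac1m\sum_{p=1}^m\dist^2\big(0,\nabla_{U_p}f_p(U_p,V)+N_{\mathcal O_p}(U_p)\big).
\end{equation}
Here $\partial_V$ is the convex subdifferential, including the constraint $V\ge0$, and $N_{\mathcal O_p}$ is the limiting normal cone. The residual in \cite{zhu} has the same second term and uses the proximal gradient mapping in the first. Both versions of the first term vanish when $V$ is optimal for $\{U_p\}$, as it will be for our output.

A \emph{support pattern} $\cS$ consists of a partition of the rows of each $X_p$ into nonempty groups $S_{p,1},\dots,S_{p,r}$. Each client needs to know only its own partition. A feasible point \emph{follows} $\cS$ if column $j$ of $U_p$ vanishes outside $S_{p,j}$ for all $p$ and $j$. Every feasible point follows some pattern. Let $F^\star_{\cS}$ be the minimum of $F$ over the points that follow $\cS$. For $r=1$ there is only one pattern, so $F^\star_{\cS}=F^\star$.

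Let $X_{p,j}$ consist of the rows of $X_p$ in $S_{p,j}$, and let $\bu_{p,j}$ be the corresponding part of column $j$ of $U_p$. Define
\begin{equation}\label{defs}
\bz_j=\frac1m\sum_{p=1}^mX_{p,j}^\top\bu_{p,j},\qquad
\varphi_j(\bv)=\frac1m\sum_{p=1}^m\|X_{p,j}\bv\|,\qquad
\sigma_j=\max_{\bv\ge0,\ \|\bv\|=1}\varphi_j(\bv),
\end{equation}
and let $\beta_j^2=\frac1m\sum_p\|X_{p,j}\|_F^2$. Then $\sum_j\beta_j^2=F_0$ and $\sigma_j\le\min\{\beta_j,\Gamma\}$.

\begin{lemma}\label{lem:reduce}
For bases that follow $\cS$, the optimal shared matrix is given by
\begin{equation}\label{Vupdate}
V_{j\cdot}=\Big[1-\frac{\mu}{2\|\bz_j\|}\Big]_+\bz_j^\top,
\end{equation}
with $V_{j\cdot}=0$ if $\bz_j=0$. Its objective value is $F_0-\sum_j[\|\bz_j\|-\mu/2]_+^2$. Consequently,
\[
F^\star_{\cS}=F_0-\sum_{j=1}^r[\sigma_j-\mu/2]_+^2.
\]
\end{lemma}

\begin{proof}
Since $U_p^\top U_p=I$, we have
\begin{equation}\label{expand}
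F(\{U_p\},V)=F_0+\sum_{j=1}^r\big(\|V_{j\cdot}\|^2-2V_{j\cdot}\bz_j+\mu\|V_{j\cdot}\|\big).
\end{equation}
As $\bz_j\ge0$, the best row is a nonnegative multiple of $\bz_j^\top$, and optimizing its length gives the first two claims. Next, $\|\bz_j\|$ is the maximum of $\frac1m\sum_p\bu_{p,j}^\top X_{p,j}\bv$ over nonnegative unit vectors $\bv$. Maximizing over the vectors $\bu_{p,j}$ first shows that the largest possible value of $\|\bz_j\|$ is $\sigma_j$. These choices are independent for different $j$.
\end{proof}

For a symmetric matrix $M\ge0$ and a vector $\by>0$, define
\[
L_{\by}(M)=\Diag(M\by/\by)-M.
\]
This matrix is linear in $M$. Expanding the squares gives the classical identity
\begin{equation}\label{laplacian}
\bx^\top L_{\by}(M)\bx=\sum_{i<l}M_{il}y_iy_l\Big(\frac{x_i}{y_i}-\frac{x_l}{y_l}\Big)^2.
\end{equation}
Hence $L_{\by}(M)$ is a diagonally scaled Laplacian of the graph with edge weights $M_{il}y_iy_l$. For $A=\lambda I-M$ we have
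\begin{equation}\label{split}
A=\Diag(A\by/\by)+L_{\by}(M).
\end{equation}
Suppose that $A\succ0$. Since $|\bx^\top M\bx|\le|\bx|^\top M|\bx|$, we have $\|M\|<\lambda$. The Neumann series then gives
\begin{equation}\label{stieltjes}
A^{-1}\ge\lambda^{-1}I\quad\text{entrywise},\qquad \|A\|\le2\lambda.
\end{equation}

We use the following theorem of Batson, Spielman and Srivastava.

\begin{lemma}[{\cite[Theorem 1.1]{bss}}]\label{lem:bss}
Let $L$ be the Laplacian of a graph with $n$ vertices and nonnegative weights, and let $\nu\in(0,1)$. A deterministic polynomial-time algorithm finds a reweighted subgraph with $O(n/\nu^2)$ edges whose Laplacian $L'$ satisfies $L\preceq L'\preceq(1+\nu)L$.
\end{lemma}

\section{A Federated Sparsification Algorithm}\label{sec3}

By Lemma~\ref{lem:reduce}, the $r$ components can be treated separately and in parallel. We therefore first consider the problem
\begin{equation}\label{core}
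\sigma=\max_{\bv\ge0,\ \|\bv\|=1}\varphi(\bv),\qquad \varphi(\bv)=\frac1m\sum_{p=1}^m\sqrt{\bv^\top M_p\bv},
\end{equation}
where client $p$ holds $M_p\in\R^{n\times n}$. Section~\ref{sec:factors} shows that the next assumption can always be arranged by scaling.

\begin{assumption}\label{ass}
The matrices $M_p$ are symmetric and entrywise nonnegative. The server knows a unit vector $\ba>0$ such that $\frac1m\sum_pM_p\le\ba\ba^\top$ entrywise.
\end{assumption}

In particular, $\|\frac1m\sum_pM_p\|\le1$ and $\sigma\le1$. For positive weights $\bw\in\R^m$ and a scalar $\lambda$, put
\[
M(\bw)=\frac1m\sum_{p=1}^mw_pM_p,\qquad \Psi(\bw,\lambda)=\lambda+\frac1m\sum_{p=1}^m\frac1{w_p}.
\]
The inequality $2\sqrt q\le1/w+wq$ gives the weak duality relation
\begin{equation}\label{weak}
\lambda I\succeq M(\bw)\quad\Longrightarrow\quad\Psi(\bw,\lambda)\ge2\sigma.
\end{equation}

The algorithm has an accuracy $\delta\in(0,1)$ and a parameter $\theta\in(0,1/9]$ that determines the message length. It runs in stages $s=0,1,\dots$. The server stores a pair $(\bw^s,\lambda_s)$, and we write
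\[
A_s=\lambda_sI-M(\bw^s),\qquad \Psi_s=\Psi(\bw^s,\lambda_s).
\]
The aim is to decrease $\Psi_s$ while keeping $A_s$ positive definite. The server does not know $A_s$, but it stores a close approximation $P_s$. The initial values are
\begin{equation}\label{init}
\bw^0=\be,\qquad\lambda_0=3/\theta,\qquad P_0=(\lambda_0+1)I.
\end{equation}
Each stage consists of the three updates below.

\subsection{Update of the reference vector}\label{sec:ref}

The server first seeks a vector $\by>0$ for which $L_{\by}(M(\bw^s))$ is bounded by a constant multiple of $A_s$. By \eqref{split} and \eqref{stieltjes}, the exact solution of $A_s\by=\bb$ would do for any $\bb>0$. The server approximates it by the iteration
\begin{equation}\label{richardson}
\by^0=0,\qquad \by^{t+1}=\by^t+P_s^{-1}(\bb-A_s\by^t).
\end{equation}
Each step takes one round, in which the server broadcasts $\by^t$ and client $p$ returns $M_p\by^t$. Let $K=\lceil\log_{1/\theta}(16n)\rceil$. There are two rules.
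\begin{enumerate}
\item[(a)] Take $b_i=((P_s^{-1})_{ii})^{-1/2}$, perform $K$ steps, and set $\by=\by^K$.
\item[(b)] Take $\bb=\ba$, perform $t=3s+2$ steps, and set $\by=\by^t+(\ba-A_s\by^t)/\lambda_s$.
\end{enumerate}
Either rule is valid at every stage. The cost of (a) is independent of the stage, and that of (b) is independent of $n$. The server uses (a) if $K\le3s+2$ and (b) otherwise.

\subsection{Update of the local models}\label{sec:models}

After receiving $\by$, client $p$ applies Lemma~\ref{lem:bss} to the graph with weights $(M_p)_{il}y_iy_l$. Scaling the resulting Laplacian on both sides by $\Diag(\by)^{-1}$, it obtains a matrix $\widetilde L_p$ with $O(n/\theta^6)$ nonzero entries. By \eqref{laplacian},
\[
L_{\by}(M_p)\preceq\widetilde L_p\preceq(1+\theta^3/4)L_{\by}(M_p).
\]
The client uploads the subgraph and the vector $M_p\by$. From them the server forms the sparse model
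\begin{equation}\label{localmodel}
\tM_p=\Diag(M_p\by/\by)-\widetilde L_p.
\end{equation}
The model error $E_p=M_p-\tM_p=\widetilde L_p-L_{\by}(M_p)$ satisfies
\begin{equation}\label{modelerror}
0\preceq E_p\preceq\frac{\theta^3}{4}L_{\by}(M_p).
\end{equation}
We define $\tM(\bw)$ and $E(\bw)$ in the same way as $M(\bw)$.

\begin{remark}
Since $\tM_p\by=M_p\by$, the model has the correct value and gradient at $\by$. In this respect it resembles a drift correction. The difference is that \eqref{modelerror} also controls the error at every other point, however far from $\by$.
\end{remark}

\subsection{Update of the weights}\label{sec:weights}

Let $\mathcal W_s=\{\bw:0<\bw\le\bw^s/\theta\}$ and $\mathcal Y=\{Y\succeq0:\tr Y=1\}$. Without further communication, the server solves the saddle point problem
\begin{equation}\label{saddle}
\min_{\bw\in\mathcal W_s}\ \max_{Y\in\mathcal Y}\ H_s(\bw,Y),\qquad H_s(\bw,Y)=\frac1m\sum_{p=1}^m\frac1{w_p}+\langle\tM(\bw),Y\rangle.
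\end{equation}
The function $H_s$ is convex in $\bw$ and affine in $Y$, and $\mathcal Y$ is compact, so there is no duality gap. The problem is a semidefinite program with one block of order $n$ and $m$ blocks of order two. An approximate solution suffices. We require $\widehat\bw\in\mathcal W_s$, $\widehat\lambda\in\R$ and $Y_s\in\mathcal Y$ with
\begin{equation}\label{approx}
\widehat\lambda I\succeq\tM(\widehat\bw),\qquad \Psi(\widehat\bw,\widehat\lambda)\le\inf_{\bw\in\mathcal W_s}H_s(\bw,Y_s)+\delta/3.
\end{equation}
The server then sets
\begin{equation}\label{update}
\begin{aligned}
(\bw^{s+1},\lambda_{s+1})&=2\theta\,(\bw^s,\lambda_s)+(1-2\theta)\,(\widehat\bw,\widehat\lambda),\\
P_{s+1}&=\lambda_{s+1}I-\tM(\bw^{s+1}),\\
v_i^s&=\sqrt{(Y_s)_{ii}},\qquad i=1,\dots,n.
\end{aligned}
\end{equation}
The vector $\bv^s$ is feasible for \eqref{core}. Extracting it from the diagonal of $Y_s$ is a standard device for quadratic problems whose off-diagonal coefficients have one sign \cite{kimkojima}. Algorithm~\ref{alg1} collects the three updates.

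\begin{algorithm}[t]
\caption{Federated algorithm for one component \eqref{core}}\label{alg1}
\KwIn{Matrices $M_p$, vector $\ba$, parameters $\theta\in(0,1/9]$ and $\delta\in(0,1)$}
\textbf{Initialize} by \eqref{init} and set $S=1+\lceil2\log_{1/\theta}(8/\delta)\rceil$\;
\For{$s=0,1,\dots,S$}{
\textbf{Server and clients} compute $\by$ by rule (a) or (b)\;
\textbf{Client $p$} receives $\by$ and uploads $M_p\by$ and its sparsifier\;
\textbf{Server} forms \eqref{localmodel}, finds a solution of \eqref{approx}, and applies \eqref{update}\;
}
\KwOut{$\bv^S$}
\end{algorithm}

\subsection{Update of the factors}\label{sec:factors}

We now return to \eqref{model}. In an initial round, the clients upload the diagonals of the matrices $X_{p,j}^\top X_{p,j}$. The server computes and broadcasts the numbers $\beta_j$. For a component with $\beta_j>0$, take
\begin{equation}\label{scaling}
M_p=\frac{X_{p,j}^\top X_{p,j}}{2\beta_j^2},\qquad a_i=\Big(M(\be)_{ii}+\frac1{2n}\Big)^{1/2}.
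\end{equation}
The matrix $M(\be)$ is positive semidefinite and has trace $1/2$. Hence $\|\ba\|=1$ and $M(\be)_{il}\le a_ia_l$, so Assumption~\ref{ass} holds. Moreover, $\varphi_j=\sqrt2\beta_j\varphi$. The complete method is Algorithm~\ref{alg2}. The vector $\bu_{p,j}$ required there is obtained by adding a small positive multiple of $\be$ to $X_{p,j}\bv_j$ and normalizing.

\begin{algorithm}[t]
\caption{Federated sparsification algorithm for \eqref{model}}\label{alg2}
\KwIn{Data $X_p$, pattern $\cS$, accuracy $\eps$, integer $k\ge1$}
Set $\delta=\eps/16$ and $\theta=k^{-1/6}/9$\;
\For{$j=1,\dots,r$ in parallel}{
Compute $\bv_j$ by Algorithm~\ref{alg1} with the input \eqref{scaling}, or set $\bv_j=\be_1$ if $\beta_j=0$\;
\textbf{Client $p$} receives $\bv_j$ and chooses a unit vector $\bu_{p,j}>0$ with $\bu_{p,j}^\top X_{p,j}\bv_j\ge(1-\delta/2)\|X_{p,j}\bv_j\|$\;
\textbf{Client $p$} uploads $X_{p,j}^\top\bu_{p,j}$\;
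\textbf{Server} computes $V_{j\cdot}$ by \eqref{Vupdate}\;
}
\KwOut{$V$ at the server and $U_p$ at client $p$}
\end{algorithm}

\subsection{Convergence Analysis}

Assumption~\ref{ass} is in force for the next three lemmas. We will show that every stage satisfies
\begin{equation}\label{invariant}
A_s\succeq\theta^sI,\qquad A_s\preceq P_s\preceq(1+\theta)A_s,\qquad 0<\bw^s\le\theta^{-s}\be,\qquad\Psi_s\le4/\theta.
\end{equation}
The first lemma shows that the reference vector has the desired property.

\begin{lemma}\label{lem:ref}
If \eqref{invariant} holds at stage $s$, then each of the rules {\rm(a)} and {\rm(b)} returns a vector satisfying
\begin{equation}\label{goodref}
\by>0,\qquad L_{\by}(M(\bw^s))\preceq4A_s.
\end{equation}
For rule {\rm(a)}, this remains true if every step of \eqref{richardson} is perturbed by a vector of $A_s$-norm at most $1/16$, and all iterates satisfy $\|\by^t\|_{A_s}\le5n$.
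\end{lemma}

The server chooses the new weights from the sparse models alone. The next lemma shows that its choice is feasible for the true matrices, and that the models also supply the next preconditioner.

\begin{lemma}\label{lem:feasible}
If $A_s\succ0$ and \eqref{goodref} holds, then
\[
A_{s+1}\succeq\theta A_s,\qquad A_{s+1}\preceq P_{s+1}\preceq(1+\theta)A_{s+1}.
\]
\end{lemma}

The last lemma shows that $\mathcal W_s$ is large enough to close most of the gap between the upper bound $\Psi_s$ and the lower bound $2\varphi(\bv^s)$.

\begin{lemma}\label{lem:descent}
Let $\rho=3\theta-2\theta^2$. If $A_s\succeq0$ and $\by>0$, then
\[
\Psi_{s+1}\le\rho\Psi_s+2(1-\rho)\varphi(\bv^s)+\delta/3.
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{appA}, \ref{appB} and~\ref{appC}. Together they solve the problem for one component.

\begin{theorem}\label{thm:core}
Under Assumption~\ref{ass}, Algorithm~\ref{alg1} returns a nonnegative unit vector with $\varphi(\bv^S)\ge\sigma-\delta$. It uses at most $(S+1)(\min\{K,3S+2\}+2)$ rounds, with $O(n/\theta^6)$ numbers per message.
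\end{theorem}

\begin{proof}
Since $\theta\le1/9$, we have $\rho\le3\theta\le\min\{1/3,\sqrt\theta\}$.

\textbf{Step 1: The conditions \eqref{invariant} hold at every stage.}
At $s=0$ we have $(\lambda_0-1)I\preceq A_0\preceq(\lambda_0+1)I$ and
\[
\frac{\lambda_0+1}{\lambda_0-1}=\frac{3+\theta}{3-\theta}\le1+\theta,\qquad \Psi_0=1+\frac3\theta\le\frac4\theta.
\]
Suppose that \eqref{invariant} holds at stage $s$. Lemmas~\ref{lem:ref} and~\ref{lem:feasible} give the first two conditions at stage $s+1$. The third follows from $\bw^{s+1}\in\mathcal W_s$. By Lemma~\ref{lem:descent} and $\varphi(\bv^s)\le1$, we also have $\Psi_{s+1}\le4/(3\theta)+3\le4/\theta$.

\textbf{Step 2: The gap decreases geometrically.}
Let $\Delta_s=\Psi_s-2\sigma$, which is nonnegative by \eqref{weak}. Subtracting $2\sigma$ in Lemma~\ref{lem:descent} and using $2(1-\rho)\ge1$ gives
\begin{equation}\label{recursion}
\Delta_{s+1}+\big(\sigma-\varphi(\bv^s)\big)\le\rho\Delta_s+\delta/3.
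\end{equation}
Both terms on the left are nonnegative. Dropping the second and iterating yields $\Delta_s\le\rho^s\Delta_0+\delta/2$. Dropping the first at $s=S$ then yields
\[
\sigma-\varphi(\bv^S)\le\rho^{S+1}\Delta_0+\frac\delta2\le4\theta^{(S-1)/2}+\frac\delta2\le\delta.
\]

\textbf{Step 3: The rounds are counted.}
Stage $s$ uses $\min\{K,3s+2\}$ rounds for \eqref{richardson}, at most one more to finish rule (b), and one for the local models.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let the data be nonnegative, and let $\mu\ge0$. Let $\cS$ be any support pattern, let $\eps\in(0,1/2]$, and let $k\ge1$ be an integer. Algorithm~\ref{alg2} can be run with at most $krn$ real numbers per message in
\begin{equation}\label{rounds}
O\Big(\big\lceil\log_{2k}(1/\eps)\big\rceil\cdot\big\lceil\log_{2k}\min\{n,1/\eps\}\big\rceil\Big)
\end{equation}
rounds, where the implied constant is absolute. Its output is feasible for \eqref{model}, follows $\cS$, and satisfies
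\[
F(\{U_p\},V)\le F^\star_{\cS}+\eps F_0,\qquad R(\{U_p\},V)\le\eps\,\Gamma^2F_0.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Communication.}
Since $1/\theta\ge\max\{9,(2k)^{1/6}\}$, we have $S=O(\lceil\log_{2k}(1/\eps)\rceil)$ and $K=O(\lceil\log_{2k}n\rceil)$. For all components together, a message has $O(rn/\theta^6)=O(krn)$ numbers. It can be split into $O(1)$ messages of at most $krn$ numbers. The initial and final exchanges take $O(1)$ rounds, so Theorem~\ref{thm:core} gives \eqref{rounds}.

\textbf{Step 2: Objective value.}
Theorem~\ref{thm:core} gives $\varphi_j(\bv_j)\ge\sigma_j-\sqrt2\delta\beta_j$. Since $\varphi_j(\bv_j)\le\beta_j$, it follows that
\begin{equation}\label{zbound}
\sigma_j\ge\|\bz_j\|\ge\bz_j^\top\bv_j\ge(1-\delta/2)\varphi_j(\bv_j)\ge\sigma_j-2\delta\beta_j.
\end{equation}
This also holds when $\beta_j=0$. The function $t\mapsto[t-\mu/2]_+^2$ is $2\sigma_j$-Lipschitz on $[0,\sigma_j]$. Lemma~\ref{lem:reduce} therefore gives
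\[
F(\{U_p\},V)-F^\star_{\cS}\le\sum_{j=1}^r4\delta\sigma_j\beta_j\le4\delta F_0\le\eps F_0.
\]

\textbf{Step 3: Stationarity.}
The first term of \eqref{residual} is zero by Lemma~\ref{lem:reduce}. Every row of $U_p$ has a positive entry, so all points of $\mathcal O_p$ near $U_p$ have the same support as $U_p$. Locally, $\mathcal O_p$ is thus a product of $r$ spheres. Its normal cone consists of the matrices whose $j$th column, restricted to $S_{p,j}$, is a multiple of $\bu_{p,j}$ for every $j$. The same part of $\nabla_{U_p}f_p=2(U_pV-X_p)V^\top$ equals $2\|V_{j\cdot}\|^2\bu_{p,j}-2X_{p,j}V_{j\cdot}^\top$.

Write $\widehat\bz_j=\bz_j/\|\bz_j\|$ whenever $V_{j\cdot}\ne0$. Summing over these indices $j$, we obtain
\begin{align*}
R(\{U_p\},V)&=\sum_j4\|V_{j\cdot}\|^2\,\frac1m\sum_{p=1}^m\Big(\|X_{p,j}\widehat\bz_j\|^2-(\bu_{p,j}^\top X_{p,j}\widehat\bz_j)^2\Big)\\
&\le\sum_j8\Gamma\sigma_j^2\,\frac1m\sum_{p=1}^m\Big(\|X_{p,j}\widehat\bz_j\|-\bu_{p,j}^\top X_{p,j}\widehat\bz_j\Big)
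=\sum_j8\Gamma\sigma_j^2\big(\varphi_j(\widehat\bz_j)-\|\bz_j\|\big).
\end{align*}
By \eqref{zbound}, the last factor is at most $2\delta\beta_j$. Since $\sigma_j^2\le\Gamma\beta_j$, the residual is at most $16\delta\Gamma^2F_0=\eps\Gamma^2F_0$.
\end{proof}

\begin{remark}
For $k=1$ the messages have the same size as in \cite{zhu}. A budget of $T$ rounds then gives an accuracy of order $\exp(-c\max\{\sqrt T,\,T/\log n\})$, with an absolute constant $c>0$. For $k=\lceil\eps^{-\gamma}\rceil$ and $\gamma\in(0,1]$, the bound \eqref{rounds} is $O(\gamma^{-2})$.
\end{remark}

\begin{remark}
The pattern may be taken from any feasible point, such as the output of a clustering heuristic. The final objective value then exceeds that of this point by at most $\eps F_0$. At a point without zero rows, the residual \eqref{residual} does not detect whether a feature would fit better in another group, and we make no such claim.

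If the data are entrywise positive, then $F^\star_{\cS}$ is the value of a local minimizer of \eqref{model}. Indeed, it is attained with each $\bu_{p,j}$ proportional to $X_{p,j}\bv>0$ for a maximizer $\bv$ of $\varphi_j$, and all nearby feasible points follow $\cS$.
\end{remark}

The algorithm does not depend on transmitting real numbers with unbounded precision.

\begin{theorem}\label{thm:bits}
Let the data be nonnegative with $F_0\le1$, let $\cS$ be any support pattern, and let $\eps\in(0,1/2]$. A deterministic protocol finds a feasible point with $F\le F^\star_{\cS}+\eps$ in $O(\log n\,\log(r/\eps))$ rounds, with $O(rn\log(mn/\eps))$ bits per message.
\end{theorem}

\begin{proof}
Set $\theta=1/9$, $\delta=\eps/(8r)$, $\xi=\delta^2/n$ and $\zeta=1/(144n)$. For component $j$, obtain $M_p$ by rounding the entries of $X_{p,j}^\top X_{p,j}$ down to multiples of $\xi$. Then $\|M(\be)\|\le1$, and $\varphi_j-\delta\le\varphi\le\varphi_j$ on nonnegative unit vectors. Run Algorithm~\ref{alg1} with rule (a) at every stage. Apart from rule (b), the analysis uses $\ba$ only through the bound $\|M(\be)\|\le1$, so the accuracy guarantee of Theorem~\ref{thm:core} applies. The number of rounds is $O(SK)$.

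The server rounds every iterate of \eqref{richardson} to multiples of $\zeta$. By \eqref{stieltjes} and \eqref{invariant}, $\|A_s\|\le81$. The perturbation thus has $A_s$-norm at most $9\sqrt n\,\zeta\le1/16$, as Lemma~\ref{lem:ref} allows. The entries of the iterates are at most $5n\,3^s$ in absolute value. The products $M_p\by^t$ have entries in $\xi\zeta\mathbb Z$ and are sent exactly.

Each client applies Lemma~\ref{lem:bss} with $\nu=\theta^3/8$ and rounds the weights of the subgraph up to multiples of $\theta^3\xi\zeta^2/8$. Every edge of the original graph has weight at least $\xi\zeta^2$. The rounding therefore adds at most $\theta^3/8$ times the original Laplacian, and \eqref{modelerror} still holds. Comparing traces shows that each new weight is at most twice the total original weight. Since the entries of $M_p$ are at most $m$ and $S=O(\log(r/\eps))$, all these numbers need $O(\log(mn/\eps))$ bits.

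Finally, the server rounds $\bv_j$ down with error at most $\delta$ in norm. Client $p$ chooses a nonnegative unit vector $\bu_{p,j}$ that maximizes $\bu^\top X_{p,j}\bv_j$ for the rounded $\bv_j$. As $\varphi_j$ is $1$-Lipschitz, we get $\|\bz_j\|\ge\sigma_j-3\delta$. The exact update \eqref{Vupdate} would thus give $F\le F^\star_{\cS}+6r\delta$. The clients round their last messages down, so that the server learns each $\bz_j$ within $\delta$. The map \eqref{Vupdate} is a proximal mapping and hence nonexpansive. By \eqref{expand}, the last rounding increases $F$ by at most $2r\delta^2$. The total error is at most $8r\delta=\eps$.
\end{proof}

\section{Lower Bounds}\label{sec4}

\subsection{Local Updates}

We first show that no choice of $\tau$ gives the algorithm of \cite{zhu} a comparable guarantee. The proof adapts the chain construction of Arjevani and Shamir~\cite{arjevani}.

We need only the following facts about that algorithm for $r=1$. Its exact basis update replaces $\bu_p$ by the normalization of $2X_pV_p^\top+\rho_1\bu_p$, where $V_p$ is the local copy and $\rho_1>0$. Every other step forms a linear combination of stored row vectors and gradients $2(V_p-\bu_p^\top X_p)$, or applies a proximal mapping that does not enlarge supports.

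\begin{theorem}\label{thm:local}
For every $T\ge1$, there are nonnegative data with $m=2$, $r=1$ and $n=2T+2$, and a starting point, with the following property. For all $\mu\in[0,1]$, all $\tau$, and all step sizes and proximal parameters, the output of \cite[Algorithm 2]{zhu} with exact basis updates satisfies
\[
F-F^\star\ge\frac{F_0}{(2T+2)^3}
\]
after $T$ rounds.
\end{theorem}

\begin{proof}
Arrange the samples in a cycle. Let $X_1$ have the rows $(\be_{2i-1}+\be_{2i})^\top$ and let $X_2$ have the rows $(\be_{2i}+\be_{2i+1})^\top$, for $i=1,\dots,n/2$ and with indices modulo $n$. The rows of each client divide the samples into disjoint pairs, and $F_0=n$. Initialize the server variable at $\be_1^\top$, and each $\bu_p$ at the indicator of the pair containing sample~$1$.

Let $J_s$ be the set of samples within distance $s-1$ of sample $1$. Suppose that, at the start of round $s$, all stored row vectors are supported on $J_s$ and each $\bu_p$ is supported on pairs that meet $J_s$. All local updates of client $p$ then stay within the union of its pairs that meet $J_s$, and this union lies in $J_{s+1}$. By induction, the output $V$ is supported on $J_{T+1}$, which has $n-1$ elements.

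Write $V=t\bv^\top$, where $t\ge0$ and $\bv\ge0$ is a unit vector with a zero entry. The largest adjacency eigenvalue of a path with $n-1$ vertices is $2\cos(\pi/n)$. Hence
\[
\varphi_1(\bv)^2\le\frac12\sum_{i=1}^n(v_i+v_{i+1})^2\le1+\cos\frac\pi n=2\cos^2\frac\pi{2n},
\]
whereas $\varphi_1(\be/\sqrt n)=\sqrt2$. By \eqref{expand}, $F\ge F_0-[\varphi_1(\bv)-\mu/2]_+^2$. Using $1-\cos x\ge x^2/3$ on $[0,1]$, we obtain
\[
F-F^\star\ge\Big(\sqrt2-\frac\mu2\Big)\sqrt2\Big(1-\cos\frac\pi{2n}\Big)\ge\frac{0.9\sqrt2\,\pi^2}{12n^2}\ge\frac1{n^2}=\frac{F_0}{n^3}.\qedhere
\]
\end{proof}

\subsection{Signed Data and Free Support Patterns}

We now allow arbitrary randomized protocols with unlimited local computation. A protocol is \emph{globally $\eps$-accurate} if, with probability at least $2/3$, it ends with the server holding $V$ and each client holding $U_p$, such that the point is feasible and $F\le F^\star+\eps F_0$.

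\begin{theorem}\label{thm:lower}
Let $m=2$. The following worst-case bounds hold for globally $\eps$-accurate protocols.
\begin{enumerate}
\item[\rm(i)] If the data in \eqref{model} may have negative entries, then $\Omega(n^2)$ bits are needed for $r=1$, $\mu=0$ and $\eps=1/(8n^2)$.
\item[\rm(ii)] For nonnegative data with $r=2$, $n=3$, $\mu=5$, $F_0=11$ and $d_p=O(\eps^{-1/4})$, $\Omega(\eps^{-1/4})$ bits are needed as $\eps\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Reduction from set disjointness.}
Two players holding subsets $D_1,D_2$ of a set of size $N$ must exchange $\Omega(N)$ bits to decide, with probability $2/3$, whether $D_1\cap D_2=\emptyset$ \cite{ks,razborov}. Let the first player simulate the server and client $1$, and let the second simulate client $2$. In both constructions below, $F_0$ is known in advance.

A successful run has $F\le2F_0$ and hence $\|V\|_F\le3\sqrt{F_0}$. The first player sends a rounded copy of $V$, and the second returns its rounded loss. With these $O(rn\log(n/\eps))$ additional bits, they evaluate $F$ within $\eps F_0$. They can therefore distinguish two cases in which the values of $F^\star$ are separated by $4\eps F_0$.

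\textbf{Step 2: Signed data.}
Let the ground set consist of the $N=\binom n2$ pairs of samples. Define a symmetric matrix $Q_p$ with unit diagonal, whose entry $(i,l)$ is $1/n$ if $\{i,l\}\in D_p$ and $-1/n$ otherwise. It is positive definite by diagonal dominance. Let $X_p$ consist of the rows of $Q_p^{1/2}$ and of $-Q_p^{1/2}$. Then $F_0=2n$, and the maximum of $\bu^\top X_p\bv$ over nonnegative unit vectors $\bu$ is $(\bv^\top Q_p\bv)^{1/2}$. By \eqref{expand},
\[
F^\star=F_0-\max_{\bv\ge0,\ \|\bv\|=1}\frac14\Big(\sqrt{\bv^\top Q_1\bv}+\sqrt{\bv^\top Q_2\bv}\Big)^2.
\]
If the sets are disjoint, then $Q_1+Q_2\le2I$ entrywise, so the maximum is at most $1$. If both contain $\{i,l\}$, then $\bv=(\be_i+\be_l)/\sqrt2$ gives the value $1+1/n$. The separation is $1/n=4\eps F_0$, which proves (i).

\textbf{Step 3: The instance for free patterns.}
Let $N\ge3$ and $\bc_0=\be/\sqrt3\in\R^3$. Let $\bc_1,\dots,\bc_N$ be equally spaced unit vectors in the plane orthogonal to $\bc_0$. Put
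\[
Q=I+8\bc_0\bc_0^\top,\qquad \kappa^2=\frac1{180N},\qquad\bx_i=\kappa(2\bc_0+\bc_i)>0.
\]
Client $p$ holds the rows $\bx_i^\top$ for $i\in D_p$, together with the three rows of
\[
B_p=\Big(Q-\sum_{i\in D_p}\bx_i\bx_i^\top\Big)^{1/2}.
\]
The dimensions $d_p$ can be exchanged with $O(\log N)$ bits. We have $X_p^\top X_p=Q$ and $F_0=11$. The subtracted sum has norm at most $5N\kappa^2=1/36$. For positive semidefinite matrices, $\|C^{1/2}-D^{1/2}\|\le\|C-D\|^{1/2}$, so $\|B_p-Q^{1/2}\|\le1/6$. Since $Q^{1/2}=I+2\bc_0\bc_0^\top$, all entries of $B_p$ are at least $1/2$.

For every pattern, $\sigma_1^2+\sigma_2^2\le F_0<2(\mu/2)^2$, so at most one $\sigma_j$ exceeds $\mu/2$. Lemma~\ref{lem:reduce} gives
\begin{equation}\label{Fstar}
F^\star=11-[\bar\sigma-5/2]_+^2,
\end{equation}
where $\bar\sigma$ is the largest value of $\sigma_1$ over all patterns.

Let $\bx=\kappa(2\bc_0+\bc)$ with $\bc\perp\bc_0$ and $\|\bc\|^2=t\in[0,1]$. Restricting $Q-\bx\bx^\top$ to a plane containing $\bc_0$ and $\bc$ shows that its largest eigenvalue is $\ell(t)=9-4\kappa^2+h$, where $h\ge0$ solves
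\[
h\,(h+8-4\kappa^2+\kappa^2t)=4\kappa^4t.
\]
Thus $h\le\kappa^4$, and implicit differentiation gives
\begin{equation}\label{slope}
\ell'(t)=\frac{4\kappa^4-\kappa^2h}{2h+8-4\kappa^2+\kappa^2t}\ge\frac{\kappa^4}3.
\end{equation}

\textbf{Step 4: The separation for free patterns.}
If $i\in D_1\cap D_2$, let both clients place $\bx_i$ alone in the second group. Both first groups have the nonnegative Gram matrix $Q-\bx_i\bx_i^\top$, so $\bar\sigma^2\ge\ell(1)$.

Suppose instead that the sets are disjoint. In any pattern, the first group omits a row $\bx^\top$ of client $1$ and a row $\bx'^\top$ of client $2$. For a nonnegative unit vector $\bv$,
\[
\varphi_1(\bv)^2\le\bv^\top Q\bv-\tfrac12(\bx^\top\bv)^2-\tfrac12(\bx'^\top\bv)^2.
\]
If one of these rows belongs to $B_1$ or $B_2$, the right side is at most $9-1/8\le\ell(0)$. Otherwise $\bx=\bx_i$ and $\bx'=\bx_l$ with $i\ne l$. The right side is then at most $\bv^\top(Q-\bar\bx\bar\bx^\top)\bv$ for $\bar\bx=(\bx_i+\bx_l)/2$, and $\|(\bc_i+\bc_l)/2\|\le\cos(\pi/N)$. In both cases, \eqref{slope} gives
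\[
\bar\sigma^2\le\ell\big(\cos^2(\pi/N)\big)\le\ell(1)-\frac{\kappa^4}{3}\sin^2\frac\pi N.
\]
Since $\ell$ takes values in $[8.9,9]$, formula \eqref{Fstar} shows that the optimal values in the two cases are separated by $\Omega(N^{-4})$. Taking $N$ to be a small constant times $\eps^{-1/4}$ proves (ii).
\end{proof}

With messages of $O(rn\log(n/\eps))$ bits, the two bounds amount to $\Omega(\eps^{-1/2}/\log(1/\eps))$ and $\Omega(\eps^{-1/4}/\log(1/\eps))$ rounds, respectively. Hence the objective guarantee of Theorem~\ref{thm:bits} fails for signed data, and it fails if $F^\star_{\cS}$ is replaced by $F^\star$ at rank two.

\section{Conclusion}\label{sec5}

For nonnegative data, heterogeneity does not prevent fast convergence in federated sparse ONMF. Once a support pattern is prescribed, $O(\log^2(1/\eps))$ rounds with messages of the usual size give a point that is $\eps$-stationary and $\eps$-optimal for that pattern. The reason is that each client's Gram matrix is a diagonal matrix minus a scaled graph Laplacian, and Laplacians have sparse approximations. In the worst case, increasing the number of local updates in alternating minimization does not have the same effect.

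These are statements about communication. The constants are large and have not been optimized, we report no experiments, and we make no privacy claim for the sparsifiers. Three questions remain. The first is whether $O(\log(1/\eps))$ rounds suffice. The second is whether the semidefinite programs can be replaced by a nearly linear-time computation. The third is whether a similar bound holds without a server, when the models of many clients must pass through one link.

\appendix

\section{The proof of Lemma~\ref{lem:ref}}\label{appA}

\begin{proof}
Write $A=A_s$, $P=P_s$, $\lambda=\lambda_s$, $M=M(\bw^s)$, $G=A^{-1}$ and $\by^*=G\bb$. The matrix $I-P^{-1}A$ is self-adjoint for the inner product defined by $A$, and its eigenvalues lie in $[0,\theta]$. Each unperturbed step therefore satisfies
\begin{equation}\label{contract}
\|\by^{t+1}-\by^*\|_A\le\theta\|\by^t-\by^*\|_A.
\end{equation}

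\emph{Rule {\rm(a)}.} From $P^{-1}\preceq G\preceq(1+\theta)P^{-1}$ we get $1\le b_i\sqrt{G_{ii}}\le2$. The matrix $G$ is positive definite, and it is entrywise nonnegative by \eqref{stieltjes}. Hence
\[
y_i^*\ge G_{ii}b_i\ge\sqrt{G_{ii}},\qquad
\|\by^*\|_A^2=\bb^\top G\bb\le\Big(\sum_ib_i\sqrt{G_{ii}}\Big)^2\le4n^2.
\]
Allowing for the perturbations, \eqref{contract} gives
\[
\|\by^t-\by^*\|_A\le2n\theta^t+\frac1{16(1-\theta)}.
\]
Thus $\|\by^t\|_A\le5n$ for all $t$, and the output satisfies $\|\by-\by^*\|_A\le1/4$.

By the Cauchy--Schwarz inequality, every vector $\bx$ satisfies
\begin{equation}\label{pointwise}
|x_i|\le\sqrt{G_{ii}}\,\|\bx\|_A\le y_i^*\|\bx\|_A.
\end{equation}
Applying this to $\by-\by^*$ shows that $h_i=y_i/y_i^*$ lies in $[3/4,5/4]$. In particular, $\by>0$.

Now fix $\bx$ with $\|\bx\|_A=1$, and put $g_i=x_i/y_i^*$ and $c_{il}=M_{il}y_i^*y_l^*$. Then $|g_i|\le1$ by \eqref{pointwise}. Since $A\by^*=\bb>0$, equation \eqref{split} gives $L_{\by^*}(M)\preceq A$. Evaluating this inequality at $\bx$ and at $\by-\by^*$ with the help of \eqref{laplacian}, we obtain
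\[
\sum_{i<l}c_{il}(g_i-g_l)^2\le1,\qquad\sum_{i<l}c_{il}(h_i-h_l)^2\le\frac1{16}.
\]
Finally, $g_ih_l-g_lh_i=h_l(g_i-g_l)+g_l(h_l-h_i)$. By \eqref{laplacian} and the triangle inequality,
\[
\bx^\top L_{\by}(M)\bx=\sum_{i<l}c_{il}\frac{(g_ih_l-g_lh_i)^2}{h_ih_l}\le\frac{16}9\Big(\frac54+\frac14\Big)^2=4.
\]
This proves \eqref{goodref}.

\emph{Rule {\rm(b)}.} By \eqref{stieltjes} and \eqref{invariant}, we have $\theta^s\le A_{11}\le\lambda\le4/\theta$ and $\|A\|\le8/\theta\le\theta^{-2}$. Moreover, $\|\by^*\|_A^2=\ba^\top G\ba\le\theta^{-s}$. After $t=3s+2$ steps, the vector $\bg=\ba-A\by^t$ therefore satisfies
\[
\|\bg\|\le\|A\|^{1/2}\|\by^t-\by^*\|_A\le\theta^{-1}\theta^{3s+2}\theta^{-s/2}\le\theta^{2s+1}.
\]
The last step of the rule converts this bound into an entrywise one. Indeed, $\by=\by^t+\bg/\lambda$ gives $A\by=\ba-M\bg/\lambda$. By Assumption~\ref{ass} and \eqref{invariant}, $0\le M\le\theta^{-s}\ba\ba^\top$ entrywise, so
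\[
|M\bg|/\lambda\le\theta^{-2s}\|\bg\|\,\ba\le\theta\ba.
\]
Hence $A\by>0$. Now \eqref{stieltjes} gives $\by=G(A\by)>0$, and \eqref{split} gives $L_{\by}(M)\preceq A$.
\end{proof}

\section{The proof of Lemma~\ref{lem:feasible}}\label{appB}

\begin{proof}
Let $\bw\in\mathcal W_s$. Each $E_p$ is positive semidefinite, so \eqref{modelerror}, the linearity of $L_{\by}$, and \eqref{goodref} give
\begin{equation}\label{uniform}
0\preceq E(\bw)\preceq\frac1\theta E(\bw^s)\preceq\frac{\theta^2}4L_{\by}(M(\bw^s))\preceq\theta^2A_s.
\end{equation}
Both $\widehat\bw$ and $\bw^{s+1}$ belong to $\mathcal W_s$. By \eqref{update},
\[
A_{s+1}=2\theta A_s+(1-2\theta)\big(\widehat\lambda I-\tM(\widehat\bw)\big)-(1-2\theta)E(\widehat\bw).
\]
The middle term is positive semidefinite by \eqref{approx}. Thus \eqref{uniform} yields $A_{s+1}\succeq(2\theta-\theta^2)A_s\succeq\theta A_s$. Using \eqref{uniform} once more, we conclude that
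\[
0\preceq P_{s+1}-A_{s+1}=E(\bw^{s+1})\preceq\theta^2A_s\preceq\theta A_{s+1}.\qedhere
\]
\end{proof}

\section{The proof of Lemma~\ref{lem:descent}}\label{appC}

\begin{proof}
Let $q_p=(\bv^s)^\top M_p\bv^s\ge0$. Since $Y_s\succeq0$, we have $(Y_s)_{il}\le v_i^sv_l^s$. As $M_p$ is entrywise nonnegative and $E_p\succeq0$, it follows that
\[
\langle\tM_p,Y_s\rangle\le\langle M_p,Y_s\rangle\le q_p.
\]
Define comparison weights by
\[
\frac1{w_p}=\frac\theta{w_p^s}+(1-\theta)\sqrt{q_p}.
\]
Whatever the values $q_p$ are, these weights lie in $\mathcal W_s$. The convexity of $t\mapsto t+q_p/t$ gives
\[
\frac1{w_p}+w_pq_p\le\theta\Big(\frac1{w_p^s}+w_p^sq_p\Big)+2(1-\theta)\sqrt{q_p},
\]
and this holds with equality when $q_p=0$. Moreover, $A_s\succeq0$ implies $\frac1m\sum_pw_p^sq_p\le\lambda_s$. Averaging over the clients and using \eqref{approx}, we obtain
\[
\Psi(\widehat\bw,\widehat\lambda)\le H_s(\bw,Y_s)+\frac\delta3\le\theta\Psi_s+2(1-\theta)\varphi(\bv^s)+\frac\delta3.
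\]
The function $\Psi$ is convex, so \eqref{update} gives $\Psi_{s+1}\le2\theta\Psi_s+(1-2\theta)\Psi(\widehat\bw,\widehat\lambda)$. The claim follows because $2\theta+(1-2\theta)\theta=\rho$ and $(1-2\theta)(1-\theta)=1-\rho$.
\end{proof}

\end{document}
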